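\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,dsfont,framed,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ex}{\mathcal{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{algorithm}[Theorem]{Algorithm}
\title{Minimax classification rates under misspecification,\\ with and without a reject option}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agnostic classification with a class of VC dimension $d$. Bousquet and Zhivotovskiy showed that abstention at cost $\frac12-p$ gives excess risk $O\big(\frac{d}{np}\log\frac nd\big)$. They deduced the rate $\tilde O\big(\frac{D}{nh}\big)$ without abstention, for a class of combinatorial diameter $D$ and a known Massart margin $h$. We improve both results and find the minimax rates.

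First, we treat abstention costs that are unknown and may depend on the example. Two weighted empirical risk minimizations, with no tuning, give a high-probability bound for every distribution. For a constant cost it has order $\frac{d}{np}\log\frac{np^2}{d}$, which is optimal for $\sqrt{d/n}\le p\le\frac14$.

Second, we show that without abstention the dependence on the diameter is polynomially smaller than linear. Up to logarithmic factors, the minimax rate is
\[
\min\left\{\sqrt{\frac dn},\ \frac{d^{3/4}D^{1/4}}{nh}+\frac{d^{2/3}D^{1/3}}{nh^{2/3}}\right\},
\]
and it is attained without knowledge of $h$. This was known only for noiseless labels, where the exponent $1/4$ does not appear. For $h$ bounded away from one we also determine all logarithmic factors, which gives the minimax expected excess risk up to constants.
\end{abstract}

\section{Introduction}
Let $\F$ be a class of binary classifiers of VC dimension $d$, and write $R(f)=\Pr(f(X)\ne Y)$. From $n$ independent examples a learner has to produce a classifier $\widehat f$, not necessarily in $\F$, with a small \emph{excess risk}
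\[
\ex(\widehat f)=R(\widehat f)-\inf_{f\in\F}R(f).
\]
In the worst case the best possible order is $\sqrt{d/n}$, and empirical risk minimization (ERM) attains it. The classical route to faster rates assumes that the labels are not too noisy and that $\F$ contains the Bayes classifier. This paper is about the \emph{misspecified} setting, in which the second assumption is dropped.

\subsection{Estimation Rates under Misspecification}
We take the labels to be $\pm1$. A distribution has \emph{margin} $h$ if $|\E[Y|X]|\ge h$ almost surely. The \emph{diameter} of $\F$ is $D=\sup_{f,g\in\F}|\{x:f(x)\ne g(x)\}|$. It is never smaller than the VC dimension.

\paragraph{Known results.}
\begin{itemize}
\item {\bf Well-specified models.} If $\F$ contains the Bayes classifier, ERM has the rate $\frac{d}{nh}\log\frac{nh^2}{d}$. This is optimal for rich classes when $h\ge\sqrt{d/n}$ stays away from one \cite{MN}.
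\item {\bf A reject option.} Suppose that the learner may abstain at cost $\frac12-p$, as in the model of Chow \cite{Chow}. Bousquet and Zhivotovskiy \cite[Theorem 2.1]{BZ} obtained, for every distribution and with probability $1-\delta$, an excess risk of order
\begin{equation}\label{eq:bz1}
\frac{d\log\frac nd+\log\frac1\delta}{np}.
\end{equation}
\item {\bf Bounded noise.} From \eqref{eq:bz1} they derived a learner that never abstains, is given $h$, and has an excess risk of order
\begin{equation}\label{eq:bz2}
\frac{d\log\frac nd+D+\log\frac1\delta}{nh}
\end{equation}
\cite[Theorem 3.2]{BZ}. The diameter has to appear, since $D=\infty$ forces slow rates even at $h=1$ \cite{Kaa,BU}.
\item {\bf Deterministic labels.} For $h=1$, Ben-David, Hanneke, Mansouri and Shaeiri \cite{BHMS} recently improved the rate $\tilde O(D/n)$ of \cite{BU} to $\tilde O(d^{2/3}D^{1/3}/n)$. They also proved a lower bound that matches up to logarithmic factors.
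\end{itemize}

For noisy labels \eqref{eq:bz2} has remained, as far as we know, the best bound. We find the correct one; see Table \ref{tab}. It cannot be obtained by dividing the noiseless rate by a power of $h$, because the exponent of $D$ changes from $1/3$ to $1/4$ when $h$ falls below $(d/D)^{1/4}$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|}
\hline
 & Earlier bound & This paper\\ \hline
Reject option & $O\big(\frac d{np}\log\frac nd\big)$ \cite{BZ} & $\Theta\big(\frac d{np}\log\frac{np^2}d\big)$\\ \hline
Margin $h$, diameter $D$ & $\tilde O\big(\frac D{nh}\big)$ \cite{BZ};\quad $\tilde\Theta\big(\frac{d^{2/3}D^{1/3}}n\big)$ if $h=1$ \cite{BHMS} & $\tilde\Theta\big(\frac{d^{3/4}D^{1/4}}{nh}+\frac{d^{2/3}D^{1/3}}{nh^{2/3}}\big)$\\ \hline
\end{tabular}
\caption{Worst-case expected excess risk under misspecification. All rates are capped at $\sqrt{d/n}$, and $p\le\frac14$. Theorem \ref{thm:minimax} identifies the logarithms hidden in the last entry.}
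\label{tab}
\end{table}

\subsection{Our Approach}
\begin{enumerate}
\item {\bf Variable abstention costs.} As in \cite{BZ}, we abstain where two good classifiers disagree and later fill in this region by pointwise majority votes. The term $D/(nh)$ in \eqref{eq:bz2} is the price of making these votes nearly Bayes optimal. We use only that they are slightly better than a coin. Their advantage depends on the unknown mass of the point, so we need a version of \eqref{eq:bz1} with variable, unknown costs.
\item {\bf Heavy sets have heavy points.} A disagreement region has at most $D$ points. If its mass is large, then most of that mass lies on points where the vote has a noticeable advantage. The advantage is linear in the mass for rarely seen points and grows like its square root for frequently seen ones. This produces the two exponents.
\item {\bf Subsampling and the sign test.} For the exact logarithms, we measure the uncertainty at a point by running ERM on random subsamples. The resulting frequency is used as the level of a sign test on the labels seen at that point.
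\item {\bf Unequal masses in the lower bound.} We hide a good block of points among many decoys. Negative points are made slightly heavier than positive ones, so that observing a positive label carries no information. Memorizing the decoys then brings almost no gain.
\end{enumerate}

\subsection{Structure of the Paper}
\begin{enumerate}
\item Section \ref{sec:rej} states the results with a reject option, and Section \ref{sec:mis} those without it.
\item Sections \ref{sec:proof} and \ref{sec:rest} contain the proofs.
\item Section \ref{sec:rel} credits the earlier ideas that we use and lists what is left open.
\end{enumerate}

\subsection{Basic Notation and Setup}
We write $\log x=\max\{\ln x,1\}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants, and $C$ is an absolute constant that may change between lines. The $\epsilon_i$ are independent uniform signs. The class $\F\subseteq\{-1,1\}^{\mathcal X}$ has VC dimension at most $d$, and $n\ge d\ge1$. We assume that some $f^*\in\F$ minimizes $R$. Singletons, suprema and selected minimizers are taken to be measurable, as usual.

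The mean over a fresh example, with the training data fixed, is denoted by $P[\cdot]$, and $P(A)=\Pr(X\in A)$. Empirical means and risks are $P_n[\cdot]$ and $R_n$. Put
\[
\zeta(x)=\E[Y|X=x],\qquad \eta(x)=|\zeta(x)|,\qquad m_x=nP(\{x\}).
\]
Let $A_{f,g}=\{x:f(x)\ne g(x)\}$. The family $\A=\{A_{f,g}:f,g\in\F\}$ has VC dimension at most $10d$ \cite{Vid}. The classifier $f\star g$ outputs the abstention symbol $*$ on $A_{f,g}$ and the common value of $f$ and $g$ elsewhere. Finally, for $\kappa\in(0,1]$ and $\delta\in(0,1)$,
\[
\Gamma(\kappa)=\frac{d\log\frac{n\kappa^2}d+\log\frac1\delta}{n\kappa}.
\]
Multiplying $\kappa$ or $\delta$ by a constant changes $\Gamma$ by at most a constant factor. We use this silently, in particular in union bounds over a bounded number of events.

\section{Optimal Rates for Classification with a Reject Option}\label{sec:rej}
Let each example be a triple $(X,Y,W)$ with $|W|\le\frac12$, where $\frac12-W$ is the cost of abstaining on it. The learner sees $W$ on the training examples only. The risk of a $\{-1,1,*\}$-valued classifier is
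\[
R^W(f)=\Pr(f(X)=-Y)+P\big[(\tfrac12-W)\ind[f(X)=*]\big].
\]
Chow's risk $R^p$ is the case $W\equiv p$. The quantity
\[
\Delta_W(\kappa)=\sup_{f,g\in\F}\left\{P\big[(\kappa-W)\ind_{A_{f,g}}\big]-\frac{\ex(f)+\ex(g)}4\right\}
\]
measures how far $W$ falls short of $\kappa$ where good classifiers disagree.

\begin{Theorem}\label{thm:rej}
For every law of $(X,Y,W)$, every $\kappa\in(0,1]$ and every $\delta\in(0,1)$, the output $\widehat f$ of Algorithm \ref{alg:rej} satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:rej}
R^W(\widehat f)-R(f^*)\le\Delta_W(\kappa)-\frac\kappa8P(\widehat f=*)+C\,\Gamma(\kappa).
\end{equation}
If $W\equiv p\in(0,\frac12]$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:rejp}
R^p(\widehat f)-R(f^*)\lesssim\min\left\{\frac{d\log\frac{np^2}d+\log\frac1\delta}{np},\ \sqrt{\frac{d+\log\frac1\delta}n}\right\}.
\end{equation}
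\end{Theorem}

Compared with \eqref{eq:bz1}, the bound \eqref{eq:rejp} has the same logarithm as the well-specified rate of \cite{MN}, and it passes into the slow rate without loss. The general form \eqref{eq:rej} allows abstention to be worse than guessing at some points. This is what makes the polynomial improvement of Section \ref{sec:mis} possible.

\subsection{An Algorithm with Two Calls to ERM}
\begin{framed}
\begin{algorithm}\label{alg:rej}
The input is $\F$ and a sample $(X_i,Y_i,W_i)_{i=1}^n$.
\begin{itemize}
\item Find $\widehat g\in\argmin_{f\in\F}R_n(f)$.
\item Find $\widehat g'\in\argmin_{f\in\F}\sum_{i=1}^n\big(1-W_iY_i\widehat g(X_i)\big)\ind[f(X_i)\ne Y_i]$.
\item Return $\widehat g\star\widehat g'$.
\end{itemize}
\end{algorithm}
\end{framed}
When $W\equiv p$, the second call gives weight $1+p$ to the mistakes of $\widehat g$ and weight $1-p$ to the other examples. None of $d$, $\delta$, $\kappa$ is an input, and no set of almost minimizers is formed.

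\subsection{Optimality and Unknown Costs}
In expectation the same rate can be reached without any information about $p$, and it cannot be improved.

\begin{Proposition}\label{prop:rej}
Let $r_n(p)=\min\big\{\frac d{np}\log\frac{np^2}d,\sqrt{d/n}\big\}$.
\begin{enumerate}
\item[(a)] Choose two subsets of the sample independently and uniformly. Let $g,g'$ be ERMs on them. Then $\E R^p(g\star g')-R(f^*)\lesssim r_n(p)$ for all $p\in(0,\frac12]$.
\item[(b)] There is a class of VC dimension $d$ with the following property. For every $p\in(0,\frac14]$ and every learner $\widetilde f$, some distribution has $\E R^p(\widetilde f)-R(f^*)\gtrsim r_n(p)$.
\end{enumerate}
\end{Proposition}

\section{Optimal Rates under Misspecification}\label{sec:mis}
In this section the learner receives $2n$ examples and may not abstain.

\subsection{Upper and Lower Bounds}
For $D\ge d$ and $h\in(0,1]$ define
\[
\kappa_0=\min\Big\{h\Big(\frac dD\Big)^{1/4},\Big(\frac{h^2d}D\Big)^{1/3}\Big\},\qquad \ell=\log\frac{n\kappa_0^2}d\ \le\ \log\frac{nh^2}d .
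\]

\begin{Theorem}\label{thm:diam}
Let $\F$ have diameter at most $D$ and let the distribution have margin $h$. Fix $\delta\in(0,1)$ and put $H=d\ell+\log\frac1\delta$. With probability at least $1-\delta$, the output of Algorithm \ref{alg:diam} satisfies
\[
\ex(\widehat f)\lesssim\min\left\{\sqrt{\frac{d+\log\frac1\delta}n},\ \frac H{nh}+\frac{H^{3/4}D^{1/4}}{nh}+\frac{H^{2/3}D^{1/3}}{nh^{2/3}}\right\}.
\]
\end{Theorem}

Each of the three terms is at most $(H+D)/(nh)$, so the theorem implies \eqref{eq:bz2}. For $D\ge H$ it is smaller than \eqref{eq:bz2} by a factor of order at least $(D/H)^{2/3}$. The algorithm is deterministic and is not told $h$, $d$, $D$ or $\delta$.

The next theorem gives the minimax rate itself. Let
\[
r_n(d,D,h)=\min\left\{\sqrt{\frac dn},\ \frac{d\ell}{nh}+\frac{d^{3/4}D^{1/4}\ell^{1/2}}{nh}+\frac{d^{2/3}D^{1/3}\ell^{2/3}}{nh^{2/3}}\right\}.
\]

\begin{Theorem}\label{thm:minimax}\hfill
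\begin{enumerate}
\item[(a)] If $\F$ has diameter at most $D$ and the distribution has margin $h$, then the output of Algorithm \ref{alg:bag} satisfies $\E\,\ex(\widehat f)\lesssim r_n(d,D,h)$.
\item[(b)] Let $D\ge2d$. There is a class of VC dimension $d$ and diameter at most $D$ with the following property. For all $n\ge d$, all $0<h\le h_0<1$ and every, possibly randomized, learner $\widetilde f$, some distribution with margin $h$ has
\[
\E\,\ex(\widetilde f)\ge c(h_0)\,r_n(d,D,h).
\]
Here $c(h_0)>0$ depends only on $h_0$. If $\ell$ is replaced by $1$, this holds for all $h\in(0,1]$ with an absolute constant.
\end{enumerate}
\end{Theorem}

Thus each of the three powers of $\ell$ is necessary. After integration over $\delta$, Theorem \ref{thm:diam} matches $r_n(d,D,h)$ except for a factor $\ell^{1/4}$ in its middle term. For fixed $h$ that term is dominated by the other two, and Algorithm \ref{alg:diam} loses only a constant. Some restriction such as $h\le h_0$ is needed in (b), since at $h=1$ the expected excess risk $D/(n+1)$ is achievable \cite[Section 3.3]{BZ}.

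\begin{framed}
\begin{algorithm}\label{alg:diam}
The input is $\F$ and a sample of size $2n$.
\begin{itemize}
\item On the first half compute $T(x)=\sum_{i\le n}Y_i\ind[X_i=x]$ and $M(x)=\sign T(x)$, where $\sign0=0$.
\item Run Algorithm \ref{alg:rej} on the second half with $W_i=Y_iM(X_i)/2$. Let $\widehat A=A_{\widehat g,\widehat g'}$.
\item Let $\widehat s\in\{-1,1\}$ be a most frequent label among the examples of the second half that lie in $\widehat A\cap\{M=0\}$.
\item Return the classifier equal to $\widehat g$ outside $\widehat A$, to $M$ on $\widehat A\cap\{M\ne0\}$, and to $\widehat s$ on $\widehat A\cap\{M=0\}$.
\end{itemize}
\end{algorithm}
\end{framed}

\subsection{A Bound for Every Distribution}
Theorem \ref{thm:diam} is a consequence of an inequality that needs neither a margin nor a finite diameter. Define
\[
\psi_t(m,\eta)=\min\{\eta,\ \eta^2m,\ \eta^2\sqrt{mt}\},\qquad p_n(x)=\frac{\psi_1(m_x,\eta(x))}{400}.
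\]

\begin{Theorem}\label{thm:dist}
For every distribution, every $\kappa\in(0,1]$ and every $\delta\in(0,1)$, the output of Algorithm \ref{alg:diam} satisfies, with probability at least $1-\delta$,
\[
\ex(\widehat f)\le\Delta_{p_n(X)}(\kappa)+C\,\Gamma(\kappa).
\]
\end{Theorem}

In words, an ordinary learner enjoys the excess risk guarantee of Theorem \ref{thm:rej} as if it could abstain at cost $\frac12-p_n(x)$. The distribution dependent bound in \cite[Section 3.2]{BZ} assumes deterministic labels and a known marginal distribution. Neither is required here.

\subsection{The Exact Logarithmic Factors}
Given $k\ge0$ labels with sum $T$ and an independent $U$ uniform on $[0,1]$, the randomized $p$-value of the sign test is
\begin{equation}\label{eq:pval}
\Pi=\Pr\nolimits_\epsilon(\epsilon_1+\dots+\epsilon_k>T)+U\Pr\nolimits_\epsilon(\epsilon_1+\dots+\epsilon_k=T).
\end{equation}
It is uniform on $[0,1]$ when the labels are fair coins.

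\begin{framed}
\begin{algorithm}\label{alg:bag}
The input is $\F$ and a sample of size $2n$. Fix a deterministic ERM rule.
\begin{itemize}
\item For $\omega\subseteq\{1,\dots,n\}$ let $\widehat g_\omega$ be the ERM on $(X_i,Y_i)_{i\in\omega}$. Let $q(x)$ be the fraction of all subsets $\omega$ with $\widehat g_\omega(x)=1$.
\item Draw $U$. Let $\Pi(x)$ be the $p$-value \eqref{eq:pval} of the labels seen at $x$ in the second half.
\item Predict $1$ at $x$ if $\Pi(x)\le q(x)$, and $-1$ otherwise.
\end{itemize}
\end{algorithm}
\end{framed}
This algorithm also has no parameters. We make no claim about its efficiency.

\section{Proof of Theorem \ref{thm:rej}}\label{sec:proof}
\subsection{Two Bounds for Offset Processes}
The next two lemmas follow standard lines \cite{MN,LRS,ZH}. We prove them because we need exponential moments and a Poisson version. In both, $\kappa\in(0,1]$ and $\mathcal B$ is a family of sets of VC dimension at most $10d$.

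\begin{Lemma}\label{lem:fixed}
Fix points $x_1,\dots,x_N$ and numbers $|\xi_i|\le1$. Let
\[
\Omega=\sup_{A\in\mathcal B}\Big\{\Big|\sum_i\epsilon_i\xi_i\ind_A(x_i)\Big|-\kappa\sum_i\ind_A(x_i)\Big\}.
\]
Then $\ln\E e^{\kappa\Omega/8}\lesssim d\log\frac{N\kappa^2}d$. In particular, $\E\Omega\lesssim\frac d\kappa\log\frac{N\kappa^2}d$.
\end{Lemma}
\begin{proof}
By Jensen's inequality we may replace $\epsilon_i$ by $\sqrt{\pi/2}\,Z_i$, with independent standard Gaussians $Z_i$. Let $G(r)$ be the supremum of $\sqrt{\pi/2}\,|\sum_iZ_i\xi_i\ind_A(x_i)|$ over the sets with $\sum_i\ind_A(x_i)\le r$, and zero if there are none.

By Haussler's theorem \cite{Hau}, a family of VC dimension $v$ can be covered by $e(v+1)(2e/y^2)^v$ balls of radius $y\le1$ in $L_2$ of any probability measure. Dudley's entropy bound \cite[Corollary 13.2]{BLM} therefore gives
\[
\E G(r)\lesssim\int_0^{\sqrt r}\sqrt{d\log(N/y^2)}\,dy\lesssim\sqrt{rd\log(N/r)}.
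\]
Put $r_j=2^jd/\kappa^2$ for $j\ge0$, and $V=d\log(N\kappa^2/d)$. Then $\E G(r_j)\le\kappa r_j/8+CV/\kappa$. The function $G(r)$ is $\sqrt{\pi r/2}$-Lipschitz in $(Z_i)$, so Gaussian concentration \cite[Theorem 5.5]{BLM} gives $\ln\E e^{\lambda(G(r)-\E G(r))}\le\lambda^2r$. Since $\Omega\le d/\kappa+\sup_{j\ge0}\{G(r_j)-\kappa r_j/2\}$, taking $\lambda=\kappa/8$ yields
\[
\E e^{\kappa\Omega/8}\le e^{CV}\sum_{j\ge0}e^{-\kappa^2r_j/32}=e^{CV}\sum_{j\ge0}e^{-2^jd/32}.
\]
The last series is bounded by an absolute constant.
\end{proof}

\begin{Lemma}\label{lem:random}
Let $(X_i,\xi_i)$ be i.i.d.\ with $|\xi_i|\le1$. Let $N=n$, or let $N$ be an independent Poisson variable with mean $n$. Then
\[
\Omega=\sup_{A\in\mathcal B}\Big\{\Big|\sum_{i\le N}\xi_i\ind_A(X_i)-nP[\xi\ind_A]\Big|-\kappa nP(A)\Big\}
\]
satisfies $\ln\E e^{\kappa\Omega/72}\lesssim d\log\frac{n\kappa^2}d$. In particular, with probability at least $1-\delta$,
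\begin{equation}\label{eq:unif}
|(P_n-P)[\xi\ind_A]|\le\kappa P(A)+C\,\Gamma(\kappa)\quad\text{for all }A\in\mathcal B.
\end{equation}
\end{Lemma}
\begin{proof}
By treating $\xi$ and $-\xi$ separately we may drop the absolute value. Put $\bar\xi=\xi+\kappa/2$ and mark an independent copy of the sample by primes. The expression in braces is the conditional mean, given the original sample, of
\begin{equation}\label{eq:ghost}
\sum_{i\le N}(\bar\xi_i-\tfrac\kappa2)\ind_A(X_i)+\sum_{i\le N'}(-\bar\xi_i'-\tfrac\kappa2)\ind_A(X_i').
\end{equation}
By Jensen's inequality it suffices to bound the supremum of \eqref{eq:ghost}. Let
$\Omega_k=\sup_A\sum_{i\le k}(\epsilon_i\bar\xi_i-\frac\kappa2)\ind_A(X_i)$.
Lemma \ref{lem:fixed}, applied to $\frac23\bar\xi_i$ and $\kappa/3$, gives $\ln\E e^{\kappa\Omega_k/36}\lesssim d\log(k\kappa^2/d)$.

If $N=n$, swap each example with its copy at random. The supremum of \eqref{eq:ghost} is then at most the sum of two variables distributed as $\Omega_n$, and the Cauchy--Schwarz inequality gives the claim.

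In the Poisson case the two samples together form a Poisson sample of mean size $2n$ with independent uniform signs. So the supremum is distributed as $\Omega_k$ with an independent $k\sim\mathrm{Poi}(2n)$. Now use $\log(k\kappa^2/d)\le\log(n\kappa^2/d)+k/n$ and $\ln\E e^{Cdk/n}=2n(e^{Cd/n}-1)\lesssim d$, which holds because $d\le n$.

Finally, \eqref{eq:unif} follows from Markov's inequality.
\end{proof}

\subsection{Analysis of the Two Calls}
We use three identities, valid for all $f,g\in\F$:
\begin{gather}
R^W(f\star g)=\tfrac12\big(R(f)+R(g)\big)-P[W\ind_{A_{f,g}}],\qquad \ex(f)=P[Yf^*(X)\ind_{A_{f,f^*}}],\label{eq:id}\\
\big(1-WYg(X)\big)\ind[f(X)\ne Y]=\ind[f(X)\ne Y]-W\ind_{A_{f,g}}(X)+W\ind[g(X)\ne Y].\notag
\end{gather}
The third shows that $\widehat g'$ minimizes $R_n(f)-P_n[W\ind_{A_{f,\widehat g}}]$. Write $A_1=A_{\widehat g,\widehat g'}$ and $A_2=A_{\widehat g,f^*}$. Comparing both minimizers with $f^*$ gives
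\[
R_n(\widehat g)+R_n(\widehat g')-2R_n(f^*)-P_n[W\ind_{A_1}]+P_n[W\ind_{A_2}]\le0.
\]
Put $\mu_j=P(A_j)$, $w_j=P[W\ind_{A_j}]$ and $S=\ex(\widehat g)+\ex(\widehat g')$. Apply \eqref{eq:unif} to $\A$ with parameter $\kappa/18$, once for $\xi=Yf^*(X)$ and once for $\xi=W$. Since $P(A_{\widehat g',f^*})\le\mu_1+\mu_2$, with probability at least $1-\delta$ we have
\[
S-w_1+w_2\le\frac\kappa6(\mu_1+\mu_2)+C\,\Gamma(\kappa).
\]
The definition of $\Delta_W$ and $\ex(\widehat g')\ge0$ give $w_j+S/4\ge\kappa\mu_j-\Delta_W(\kappa)$ for $j=1,2$. Hence
\begin{align*}
R^W(\widehat f)-R(f^*)=\frac S2-w_1&=\frac34(S-w_1+w_2)-\frac14\Big(w_1+\frac S4\Big)-\frac34\Big(w_2+\frac S4\Big)\\
&\le\Delta_W(\kappa)-\frac\kappa8\mu_1+C\,\Gamma(\kappa).
\end{align*}
This is \eqref{eq:rej}.

For $W\equiv p$ we have $\Delta_W(p)=0$, which gives the first bound in \eqref{eq:rejp}. For the second, take $\kappa=\sqrt{(d+\log\frac1\delta)/n}$. If $\kappa>1$ there is nothing to prove. Otherwise
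\begin{equation}\label{eq:slow}
\Gamma(\kappa)\lesssim\kappa,\qquad\text{and}\qquad\Delta_W(\kappa)\le\kappa\ \text{ whenever }W\ge0,
\end{equation}
which completes the proof.\qed

\section{Remaining Proofs}\label{sec:rest}
\subsection{The Advantage of the Sign Test}
\begin{Lemma}\label{lem:sign}
Let $k$ be binomial or Poisson with mean $m$. Let $\Pi$ be computed from $k$ independent labels with mean $\zeta$. Let $t\ge1$ be an integer and let $q\in[0,1]$ satisfy $u=\min\{q,1-q\}\le2^{-t}$. Then
\[
\zeta\big(\Pr(\Pi\le q)-q\big)\ge\frac{u\,\psi_t(m,|\zeta|)}{200}.
\]
\end{Lemma}
\begin{proof}
Put $\eta=|\zeta|$. Let $\gamma_j(y)$ be the mean of the majority of $j$ independent signs with mean $y$, with ties broken by a fair coin. For $j=2i+1$, differentiating the binomial tail gives
\[
\gamma_j'(y)=j\binom{2i}i4^{-i}(1-y^2)^i.
\]
As $\binom{2i}i4^{-i}\ge(2j)^{-1/2}$, this is at least $\sqrt{j/8}$ for $0\le y\le j^{-1/2}$. For even $j$, deleting a random label shows that $\gamma_j=\gamma_{j-1}$. Thus $\gamma_j(\eta)\ge\frac14\min\{1,\eta\sqrt j\}$ for all $j\ge1$.

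Flipping the labels and replacing $U$ by $1-U$ turns $\Pi$ into $1-\Pi$, so we may assume $q=u$. Condition on $k$. For $k=0$ the left side vanishes, so let $k\ge1$. Consider all randomized events that have probability exactly $q$ when $\zeta=0$. By the Neyman--Pearson lemma, $\{\Pi\le q\}$ is the most likely of them if $\zeta>0$ and the least likely if $\zeta<0$.

We compare it with the following event. Form $s=\min\{k,t\}$ disjoint groups of $\lfloor k/s\rfloor$ labels. Require that every group has majority $1$ and that an independent coin with success probability $q2^s\le1$ succeeds. This event has probability $q(1\pm\gamma)^s$, where $\gamma=\gamma_{\lfloor k/s\rfloor}(\eta)$ and the sign is that of $\zeta$. Since $|(1\pm\gamma)^s-1|\ge\frac12\min\{1,s\gamma\}$ and $\lfloor k/s\rfloor\ge k/(2s)$,
\[
\zeta\big(\Pr(\Pi\le q\,|\,k)-q\big)\ge\frac{q\eta}{12}\min\{1,\eta\sqrt{ks}\}=\frac q{12}\psi_t(k,\eta).
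\]
We have $\E k^2\le m^2+m$, so the Paley--Zygmund inequality gives $k\ge\max\{1,m/2\}$ with probability at least $\frac18\min\{1,m\}$. Considering $m\le1$ and $m>1$ separately, we get $\E\psi_t(k,\eta)\ge\psi_t(m,\eta)/16$.
\end{proof}

We also record that for $0<a\le h$ and $m\ge0$,
\begin{equation}\label{eq:point}
m\big(a-\psi_t(m,h)\big)\le\frac{a^2}{h^2}+\frac{a^3}{h^4t}.
\end{equation}
Indeed, the left side is at most $ma$, and it is positive only if $m<a/h^2$ or $m<a^2/(h^4t)$.

\subsection{Proof of Theorem \ref{thm:dist}}
Let $W=YM(X)/2$. We first show that the votes deliver their expected advantage on all disagreement sets at once.

\begin{Lemma}\label{lem:vote}
For $\kappa\in(0,1]$, with probability at least $1-\delta$ over the first half of the sample,
\[
P[W\ind_A]\ge P[p_n\ind_A]-\kappa P(A)-C\,\Gamma(\kappa)\quad\text{for all }A\in\A.
\]
\end{Lemma}
\begin{proof}
Both $M$ and $p_n$ vanish almost everywhere outside the points of positive mass. For such a point put
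\[
\theta_x=m_x\zeta(x),\quad z_x=2m_xp_n(x)-\theta_xM(x),\quad l_x=|\theta_x|-\theta_xM(x),\quad V_x=T(x)-\theta_x.
\]
We have to show that $\sup_A\sum_{x\in A}(z_x-2\kappa m_x)\lesssim n\Gamma(\kappa)$. Note that $z_x\le l_x$. Also $0\le l_x\le2|V_x|$, because $l_x\ne0$ forces $|V_x|\ge|\theta_x|$.

Each summand is at most $4m_x$ in absolute value, and $n\Gamma(\kappa)\ge1$. So we may discard points with $\sum m_x\le1$ and keep finitely many. List them, and single out the point at which the cumulative probability first exceeds $\frac12$, if there is one. This splits the list into at most three groups $B$, each of which is a singleton or has $P(B)\le\frac12$. It suffices to treat each group. For a singleton, apply $z_x\le2|V_x|$ and \eqref{eq:unif} with $\xi=Y$ and $\mathcal B=\{A\cap B:A\in\A\}$.

Now let $P(B)\le\frac12$. Replacing the sample size by a $\mathrm{Poi}(n)$ variable does not change the law of the examples in $B$ given their number. By Stirling's formula, for every $j$,
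\[
\frac{\Pr(\mathrm{Bin}(n,P(B))=j)}{\Pr(\mathrm{Poi}(nP(B))=j)}=\frac{\Pr(\mathrm{Poi}(n-nP(B))=n-j)}{\Pr(\mathrm{Poi}(n)=n)}\lesssim1.
\]
It is therefore enough to work in the Poisson model. There the $T(x)$ are independent and the $V_x$ are centered. The event $\{\Pi\le\frac12\}$ says that the majority, with fair tie-breaking, is $1$. Hence Lemma \ref{lem:sign} with $q=\frac12$ and $t=1$ gives $\E\,\theta_xM(x)\ge2m_xp_n(x)$, that is, $z_x\le l_x-\E l_x$.

For $v\in\mathbb R^B$ and $\lambda=\kappa/2304$ consider the even convex function
\[
\Phi(v)=\exp\Big(\lambda\sup_{A\in\A}\Big\{\Big|\sum_{x\in A\cap B}v_x\Big|-2\kappa nP(A\cap B)\Big\}\Big).
\]
With coordinatewise products and an independent copy $V'$ of $V$,
\[
\E\Phi(l-\E l)\le\E\Phi(2\epsilon l)\le\E\Phi(4\epsilon V)\le\E\Phi\big(4(V-V')\big)\le\E\Phi(8V).
\]
The first step is symmetrization. The second is the contraction principle, applied given the data with $|l_x|\le2|V_x|$. The third uses Jensen's inequality and the fact that $V-V'$ has independent symmetric coordinates. The fourth is convexity.

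The Poisson case of Lemma \ref{lem:random}, with $\xi=Y$ and parameter $\kappa/4$, gives $\ln\E\Phi(8V)\lesssim d\log(n\kappa^2/d)$. Markov's inequality finishes the proof.
\end{proof}

Condition on a first half for which Lemma \ref{lem:vote} holds with parameter $\kappa/2$. Then $\Delta_W(\kappa/2)\le\Delta_{p_n(X)}(\kappa)+C\Gamma(\kappa)$. The triples of the second half are conditionally i.i.d., so Theorem \ref{thm:rej} gives, with probability at least $1-\delta$,
\[
R^W(\widehat g\star\widehat g')-R(f^*)\le\Delta_{p_n(X)}(\kappa)-\frac\kappa{16}P(\widehat A)+C\,\Gamma(\kappa).
\]
The cost $\frac12-W$ equals $\ind[M(X)\ne Y]$ when $M(X)\ne0$, and equals $\frac12$ otherwise. With $\xi=Y\ind[M(X)=0]$ we thus have
\[
R(\widehat f)=R^W(\widehat g\star\widehat g')-\frac{\widehat s}2P[\xi\ind_{\widehat A}].
\]
On the second half $\widehat sP_n[\xi\ind_{\widehat A}]\ge0$. So \eqref{eq:unif} with parameter $\kappa/8$ gives $-\frac{\widehat s}2P[\xi\ind_{\widehat A}]\le\frac\kappa{16}P(\widehat A)+C\Gamma(\kappa)$. Adding the two bounds proves the theorem.\qed

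\subsection{Proof of Theorem \ref{thm:diam}}
The slow rate follows from Theorem \ref{thm:dist} and \eqref{eq:slow}. For the other bound put
\[
a=\min\big\{h,\ h(H/D)^{1/4},\ (h^2H/D)^{1/3}\big\},\qquad\kappa=a/400.
\]
Every $A\in\A$ has at most $D$ points, so \eqref{eq:point} gives
\[
n\Delta_{p_n(X)}(\kappa)\le\frac1{400}\sup_{A\in\A}\sum_{x\in A}m_x\big(a-\psi_1(m_x,h)\big)\le\frac{Da^2}{h^2}+\frac{Da^3}{h^4}\le\frac{2H}a.
\]
Next, $a\le\kappa_0(H/d)^{1/3}$, whence $d\log(n\kappa^2/d)\le d\ell+d\ln(H/d)\le2H$. Therefore $\Gamma(\kappa)\lesssim H/(na)$. Finally, $H/(na)$ is the largest of the three terms in the statement.\qed

\subsection{Proofs of Proposition \ref{prop:rej}(a) and Theorem \ref{thm:minimax}(a)}
Let $\widehat g_\omega$ and $q$ be as in Algorithm \ref{alg:bag}. Put $u=\min\{q,1-q\}$, and let $\bar R$ be the average of $R(\widehat g_\omega)$ over $\omega$. The next lemma bounds the excess risk of the subsampled ERMs by their disagreement.

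\begin{Lemma}\label{lem:bag}
Let $\kappa\in(0,1]$ and let $J\ge\log(n\kappa^2/d)$ be an integer. Let $t(x)\ge1$ be the largest integer $t\le J$ with $u(x)\le2^{-t}$. Then
\[
\E\bar R-R(f^*)\le\kappa\,\E P\big[u\sqrt{t/J}\big]+\frac{CdJ}{n\kappa}.
\]
\end{Lemma}
\begin{proof}
Take $n+1$ examples and a uniform subset $\omega\subseteq\{1,\dots,n+1\}$. Put $e_i=\ind[\widehat g_\omega(X_i)\ne Y_i]$ and
\[
a_i=\E_\omega[e_i\,|\,i\notin\omega],\quad b_i=\E_\omega[e_i\,|\,i\in\omega],\quad g_i=a_i-b_i,\quad u_i=\min\{a_i,1-a_i\}.
\]
Define $t_i$ from $u_i$ as in the statement. Example $i$ is a fresh test point for the other $n$ examples. Hence $\E a_i=\E\bar R$ and $\E[u_i\sqrt{t_i}]=\E P[u\sqrt t]$. Averaging the ERM inequality $\sum_{i\in\omega}e_i\le\sum_{i\in\omega}\ind[f^*(X_i)\ne Y_i]$ gives $\E\sum_ib_i\le(n+1)R(f^*)$. It therefore suffices to show, for fixed data, that
\begin{equation}\label{eq:goal}
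\sum_ig_i\le\kappa\sum_iu_i\sqrt{t_i/J}+CdJ/\kappa.
\end{equation}

Let $\epsilon_i=1$ if $i\notin\omega$ and $\epsilon_i=-1$ otherwise. Set $(v_i,\xi_i)=(e_i,1)$ if $a_i\le\frac12$, and $(v_i,\xi_i)=(1-e_i,-1)$ otherwise. Then
\[
g_i=2\E_\omega[\epsilon_i\xi_iv_i],\qquad\E_\omega v_i\le u_i+|g_i|/2.
\]
The signs $\xi_i$ do not depend on $\omega$, and the set $\{i:v_i=1\}$ ranges over a fixed family of VC dimension at most $d$. Take $G\subseteq\{i:g_i>0\}$ and $\alpha\in(0,1]$, and write $g(G)$, $u(G)$ for the sums over $G$. Lemma \ref{lem:fixed} with parameter $\alpha/8$ gives
\[
\frac{g(G)}2\le\frac\alpha8\Big(u(G)+\frac{g(G)}2\Big)+\frac{Cd}\alpha\log\frac{|G|\alpha^2}d.
\]
Rearranging, with an absolute constant $C_0$,
\begin{equation}\label{eq:level}
g(G)\le\frac\alpha2u(G)+\frac{C_0d}\alpha\log\frac{|G|\alpha^2}d.
\end{equation}

For each power of two $\tau$ with $1\le\tau<J$, apply \eqref{eq:level} to $G=\{i:g_i>0,\ \tau\le t_i<\min\{2\tau,J\}\}$ and $\alpha=\kappa\sqrt{\tau/J}$. On this set $u_i\ge4^{-\tau}$, so $|G|\le4^\tau u(G)$. With $z=u(G)\alpha^2/d$, the logarithm in \eqref{eq:level} is at most $2\tau+\log z$, and $C_0\log z\le z/2+C$. Thus
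\[
g(G)\le\alpha u(G)+\frac{Cd\tau}\alpha\le\kappa\sum_{i\in G}u_i\sqrt{t_i/J}+\frac{Cd\sqrt{\tau J}}\kappa.
\]
For $G=\{i:g_i>0,\ t_i=J\}$ use $\alpha=\kappa$ and $|G|\le2n$ to get $g(G)\le\kappa u(G)+CdJ/\kappa$. Since $\sum_\tau\sqrt\tau\lesssim\sqrt J$, summing these bounds proves \eqref{eq:goal}.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:rej}(a).}
Given the sample, the two ERMs disagree at $x$ with probability $2q(x)(1-q(x))\ge u(x)$. By \eqref{eq:id}, $\E R^p(g\star g')\le\E\bar R-p\,\E P[u]$. Apply Lemma \ref{lem:bag} with $\kappa=p$ and $J=\lceil\log(np^2/d)\rceil$, and again with $\kappa=\sqrt{d/n}$ and $J=1$.\qed

\paragraph{Proof of Theorem \ref{thm:minimax}(a).}
Predicting $1$ at $x$ with probability $y$ has conditional risk $\frac12(1+\zeta(x))-\zeta(x)y$. Given the first half of the sample, Lemma \ref{lem:sign} therefore bounds the expected risk of $\widehat f$ by
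\begin{equation}\label{eq:round}
\bar R-\frac1{200n}\sum_xm_xu(x)\psi_{t(x)}(m_x,h).
\end{equation}
In particular it is at most $\bar R$, and Lemma \ref{lem:bag} with $\kappa=\sqrt{d/n}$ and $J=1$ gives the slow rate. Next define
\begin{equation}\label{eq:k1}
\kappa_1=\min\big\{h,\ h(d\ell^2/D)^{1/4},\ (h^2d\ell/D)^{1/3}\big\}.
\end{equation}
Then $\kappa_0\le\kappa_1\le\kappa_0\sqrt\ell$ and $r_n(d,D,h)\asymp\min\{\sqrt{d/n},\,d\ell/(n\kappa_1)\}$. We may apply Lemma \ref{lem:bag} with $\kappa=\kappa_1/200$ and $J=\lceil2\ell\rceil$.

Since $u(x)\le\Pr_\omega(\widehat g_\omega(x)\ne f^*(x))$, the function $u$ has finite support and $\sum_xu(x)\le D$. Combining the lemma with \eqref{eq:round} and \eqref{eq:point},
\begin{align*}
n\,\E\,\ex(\widehat f)&\le\frac{Cd\ell}{\kappa_1}+\frac1{200}\E\sum_xu(x)\,m_x\Big(\kappa_1\sqrt{t(x)/J}-\psi_{t(x)}(m_x,h)\Big)\\
&\le\frac{Cd\ell}{\kappa_1}+\frac{D\kappa_1^2}{h^2}+\frac{D\kappa_1^3}{h^4J}.
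\end{align*}
By \eqref{eq:k1} each of the last two terms is at most $d\ell/\kappa_1$.\qed

\subsection{Proofs of Proposition \ref{prop:rej}(b) and Theorem \ref{thm:minimax}(b)}
Here the hidden constants may depend on $h_0$, and the learner may use up to $2n$ examples.

\paragraph{The class.}
Let $b=\lfloor D/(2d)\rfloor\ge D/(4d)$, with $D=2d$ for the proposition. The domain is $\{x_0\}\cup([d]\times\mathbb N\times[b])$. We call $\{i\}\times\{j\}\times[b]$ block $j$ of row $i$. For $I\in\mathbb N^d$, let $f_I$ equal $1$ on block $I_i$ of every row $i$, and $-1$ elsewhere. These functions form a class of diameter $2db\le D$. Its VC dimension is $d$: one point from each row is shattered, while $x_0$ and two points of one row are not.

In each case below we have numbers $\ell\ge1$ and $\kappa\in(0,1]$ with
\begin{equation}\label{eq:budget}
de^\ell\le e\,n\kappa^2,
\end{equation}
and we prove a lower bound of order $d\ell/(n\kappa)$. Put $K=\lceil4096\,e^{\ell/2}\rceil$. Then $\ln K\asymp\ell$ and $Kd\ell/\kappa^2\lesssim n$.

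\paragraph{Reduction to a Poisson model.}
Fix $b'\le b$ and two laws $\pi_+,\pi_-$ on pairs of nonnegative numbers. Draw $I$ uniformly from $[K]^d$. Independently for each $x\in[d]\times[K]\times[b']$, draw intensities $(\lambda_x^+,\lambda_x^-)$ from $\pi_+$ if $f_I(x)=1$, and from $\pi_-$ otherwise. Give $x_0$ the intensities $(0,C_2n)$, with $C_2\ge4$, and give all other points zero intensity.

We observe independent $\mathrm{Poi}(\lambda_x^\pm)$ counts of the examples $(x,\pm1)$. Let $\Lambda$ be the total intensity. The counts form a sample of size $\mathrm{Poi}(\Lambda)$ from the distribution $\Pr(X=x,Y=\pm1)=\lambda_x^\pm/\Lambda$. With $\theta_x=\lambda_x^+-\lambda_x^-$, the \emph{regret} of a classifier $f$ is
\[
\Lambda\big(R^p(f)-R(f_I)\big)=\sum_{f_I(x)=1}\theta_x-\sum_x\mathrm{gain}_x .
\]
Here $\mathrm{gain}_x$ is $0$, $\theta_x$ or $\theta_x/2+p(\lambda_x^++\lambda_x^-)$ according as $f(x)$ is $-1$, $1$ or $*$. The gain at $x_0$ is never positive.

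We will choose $\pi_\pm$ so that, with constants independent of $C_2$,
\begin{enumerate}
\item[(i)] the total intensity outside $x_0$ is always at most $C_1n$;
\item[(ii)] every rule based on the counts has expected regret at least $c_1d\ell/\kappa$.
\end{enumerate}
This is enough. Suppose that a learner has expected excess risk at most $r\ge0$ for all the distributions that can arise. Give it the first examples of the randomly ordered Poisson sample, and output the constant $-1$ if there are fewer than $2n$. The latter has probability at most $e^{-C_2n/8}$, so
\[
c_1d\ell/\kappa\le(C_1+C_2)n\big(r+e^{-C_2n/8}\big).
\]
As $d\ell/\kappa\ge1$, a large enough constant $C_2$ gives $r\gtrsim d\ell/(n\kappa)$.

\paragraph{The chosen block is hard to find.}
Let $Q_\pm$ be the law of the counts at one point under $\pi_\pm$, and let $1+\chi^2=\int(dQ_+/dQ_-)^2dQ_-$. The rows are independent. Fix row $i$, and let $w_j$ be the posterior probability that $I_i=j$. We claim that
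\begin{equation}\label{eq:hide}
b'\ln(1+\chi^2)\le\tfrac12\ln K\quad\Longrightarrow\quad\E\sum_jw_j^2\le\tfrac18.
\end{equation}
Let $\E_0$ refer to the law under which all points of the row follow $Q_-$, and let $L_j$ be the likelihood ratio of block $j$. Then
\[
\E\sum_jw_j^2\le\E\max_jw_j=\frac1K\E_0\max_jL_j\le\frac{(K\,\E_0L_1^2)^{1/2}}K=\sqrt{\frac{(1+\chi^2)^{b'}}K}\le K^{-1/4}\le\frac18 .
\]

\paragraph{A well-specified prior.}
Let $h'\asymp\kappa$ be bounded away from one, and suppose that abstention, if allowed, has $p\le h'/3$. Take $b'=1$, and let $\pi_\pm$ be the point mass at $\big(\frac m2(1\pm h'),\frac m2(1\mp h')\big)$. The margin is $h'$, and a direct computation gives $\ln(1+\chi^2)=4h'^2m/(1-h'^2)$. With $m=(1-h'^2)\ln K/(8h'^2)$, both (i) and the hypothesis of \eqref{eq:hide} hold.

The posterior mean of the gain in block $j$ is at most
\[
h'm\max\{0,\ 2w_j-1,\ w_j-\tfrac16\}\le\tfrac32h'm\,w_j^2.
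\]
The expected regret is therefore at least $dh'm(1-\frac3{16})\gtrsim d\ell/\kappa$, which is (ii).

Proposition \ref{prop:rej}(b) follows by taking $\ell=\log(np^2/d)$, $\kappa=\max\{p,\sqrt{d/n}\}$ and $h'=\max\{3p,\kappa/2\}\le\frac34$.

For Theorem \ref{thm:minimax}(b), take $\ell$ as in Section \ref{sec:mis} and $\kappa=\max\{\kappa_1,\sqrt{d/n}\}$. Then \eqref{eq:budget} holds because $\kappa_1\ge\kappa_0$, and $d\ell/(n\kappa)\gtrsim r_n(d,D,h)$. If $\kappa\ge h$, the choice $h'=\max\{h,\kappa/2\}$ completes the proof. The case $\kappa<h$ needs a different prior.

\paragraph{Misspecified priors.}
From now on $b'=b$ and there is no abstention. Let $\pi$ be a law of intensities under which $\theta=\tau\sigma$, where $\tau>0$ is a number, $\E_\pi\sigma=0$ and $1/\rho\le|\sigma|\le1$. For $0<\beta\le\frac12$ put $\pi_\pm=(1\pm\beta\sigma)\pi$ and $\varepsilon=\beta/(2\rho^2)$. Let $Q$ be the law of the counts at one point under $\pi$. Let $s$ and $v$ be the conditional means of $\sigma$ and $\sigma^2$ given these counts. We claim that if
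\begin{equation}\label{eq:cond}
16b\beta^2\E_Qs^2\le\ln K\qquad\text{and}\qquad K\,\E_Q(s-\varepsilon)_+\le\varepsilon/2,
\end{equation}
then every rule has expected regret at least $db\tau\varepsilon$.

Indeed, $Q_\pm=(1\pm\beta s)Q$, so $\chi^2=\E_Q\frac{4\beta^2s^2}{1-\beta s}\le8\beta^2\E_Qs^2$ and \eqref{eq:hide} applies. Take a point $x$ in block $j$, and let $w$ be the conditional mean of $w_j$ given the counts at all other points. Given those counts, the intensities at $x$ have the law $(1+\beta(2w-1)\sigma)\pi$. So the conditional expected gain at $x$ is at most
\[
\tau\,\E_Q\big(s+\beta(2w-1)v\big)_+\le\tau\,\E_Q(s-\varepsilon)_++2\tau\beta w^2\,\E_\pi\sigma^2 .
\]
We used $2w-1\le2w^2-\frac12$ and $\beta v/2\ge\varepsilon$. By Jensen's inequality $\E w^2\le\E w_j^2$. Summing over all points bounds the expected total gain by $db\tau(\varepsilon/2+\beta\E_\pi\sigma^2/4)$. On the other hand,
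\[
\E\sum_{f_I(x)=1}\theta_x=db\tau\beta\,\E_\pi\sigma^2,\qquad\beta\,\E_\pi\sigma^2\ge2\varepsilon.
\]
The claim follows.

\paragraph{The case $\kappa<h$.}
Let $c>0$ be a small constant, and set
\[
\rho=\frac{1+h}{1-h},\qquad\beta=\frac\kappa{2h},\qquad m=\frac{c\,d\ell}{D\kappa^2}.
\]
Under $\pi$ the intensities are $(m,m/\rho)$ with probability $\rho/(1+\rho)$, and $(m,m\rho)$ otherwise. Both pairs give $\eta(x)=h$. We have $\tau=m(\rho-1)$, $\sigma\in\{1/\rho,-1\}$ and $\E_\pi\sigma=0$. Moreover $\rho-1\asymp h$ and $\varepsilon\asymp\beta$. Hence the total intensity outside $x_0$ is at most $dKb\,m(1+\rho)\lesssim n$, and $db\tau\varepsilon\asymp c\,d\ell/\kappa$. It remains to verify \eqref{eq:cond}.

Only the number $k$ of negative labels is informative. Let $P_1$ and $P_2$ be its Poisson laws with means $m/\rho$ and $m\rho$. Then
\[
L=\frac{P_1(k)}{P_2(k)}=e^{m(\rho-1/\rho)}\rho^{-2k},\qquad s=\frac{L-1}{\rho L+1}\le(\ln L)_+.
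\]
The formula for the Hellinger distance between Poisson laws gives
\[
\E_Qs^2\le\frac12\sum_k\frac{(P_1-P_2)^2}{P_1+P_2}\le\sum_k\big(\sqrt{P_1}-\sqrt{P_2}\big)^2=2\big(1-e^{-m(\rho-1)^2/(2\rho)}\big)\le m(\rho-1)^2.
\]
So $b\beta^2\E_Qs^2\lesssim c\ell$, and the first condition holds for small $c$.

For the second, note that $\kappa_1\le\kappa<h$. By \eqref{eq:k1}, one of the following two cases occurs.

If $\kappa^3\ge h^2d\ell/D$, then $hm\le2c\beta$. For small $c$ we get $\ln L\le2m(\rho-1)\le\varepsilon$, so $(s-\varepsilon)_+=0$.

If $\kappa^4\ge h^4d\ell^2/D$, then $h^2m\ell\le4c\beta^2$. For $y\ge1$, the mean of $\rho^{-2yk}$ is larger under $P_1$ than under $P_2$. Using $e^{-z}-1\le-z+z^2/2$ for $z\ge0$, and $1-1/\rho\le\ln\rho\le\rho-1$, we obtain
\[
\ln\E_QL^y\le ym\Big(\rho-\frac1\rho-\frac{2\ln\rho}\rho\Big)+2my^2\ln^2\rho\le5m(\rho-1)^2y^2.
\]
Take $y=2\ln K/\varepsilon$. For small $c$ the right side is at most $\ln K$. Since $z_+\le e^{yz}/y$,
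\[
\E_Q(s-\varepsilon)_+\le\frac{e^{-y\varepsilon}}y\,\E_QL^y\le\frac\varepsilon{2K}.
\]
This verifies \eqref{eq:cond} and proves the theorem for $h\le h_0$.

\paragraph{Margins close to one.}
For the last sentence of the theorem it remains to treat $h>\frac12$. We need a lower bound of order $\min\{\sqrt{d/n},\,d^{2/3}D^{1/3}/n\}$ for deterministic labels. This is an in-expectation version of the bound of \cite{BHMS}, and it follows from the same claim. Take
\[
\ell=1,\quad\kappa=\max\{(d/D)^{1/3},\sqrt{d/n}\},\quad\beta=\kappa/2,\quad m=\frac{cd}{D\kappa^2}\le c\kappa,
\]
and let $\pi$ be uniform on $\{(m,0),(0,m)\}$. Then $\rho=1$, $\tau=m$ and $\E_Q|s|=\E_Qs^2\le m$. Since $K$ is now an absolute constant, \eqref{eq:cond} holds for small $c$. Condition (i) holds as before, and $db\tau\varepsilon\gtrsim d/\kappa$.\qed

\section{Related Work}\label{sec:rel}
\paragraph{Abstention and aggregation.}
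Abstaining on the disagreement of two classifiers and then voting on that region is the scheme of \cite{BZ}. It builds on the star and midpoint estimators of \cite{Aud,Men}, and its abstention step was simplified in \cite{PZ}. The second call in Algorithm \ref{alg:rej} rewards only half of the benefit of abstaining, a device familiar from $Q$-aggregation \cite{LR}. Variable abstention costs were studied for online prediction in \cite{NZ}, and they arise in learning to defer \cite{MPZ}. Jiang \cite{Jia} determines the minimax risk with abstention in the realizable case.

\paragraph{Deterministic labels.}
The exponent $1/3$ is due to \cite{BHMS}, where ERM is combined with memorization. Their lower bound draws the labeling from slightly biased coins, and our priors $\pi_\pm$ extend this idea. Our well-specified prior is a variant of the sparse construction of \cite{MN}.

\paragraph{Subsampling.}
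The first step of Algorithm \ref{alg:bag} is a form of bagging \cite{Bre}. A leave-one-out analysis of bagging appears in \cite{Mon}. Bounding leave-one-out quantities on a Boolean cube by Rademacher averages is an idea from the analysis of agnostic one-inclusion algorithms \cite{DKY,MQZ}.

\paragraph{Open questions.}
Our lower bounds concern the expected excess risk in the worst case over classes. We do not know whether the factor $\ell^{1/4}$ can be removed from Theorem \ref{thm:diam} with high probability. We have also not determined the exact logarithmic factors as $h\to1$.

{\footnotesize
\begin{thebibliography}{99}
\bibitem{Aud} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NeurIPS, 2007.
\bibitem{BHMS} S. Ben-David, S. Hanneke, F. Mansouri, A. Shaeiri. Near-optimal sample complexity of deterministic agnostic PAC learning. arXiv:2611.13210, 2026.
\bibitem{BU} S. Ben-David, R. Urner. The sample complexity of agnostic learning under deterministic labels. COLT, 2014.
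\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BZ} O. Bousquet, N. Zhivotovskiy. Fast classification rates without standard margin assumptions. \emph{Information and Inference}, 2021. arXiv:1910.12756.
\bibitem{Bre} L. Breiman. Bagging predictors. \emph{Machine Learning}, 1996.
\bibitem{Chow} C. K. Chow. On optimum recognition error and reject tradeoff. \emph{IEEE Trans. Inform. Theory}, 1970.
\bibitem{DKY} S. Dughmi, Y. Kalayci, G. York. Is transductive learning equivalent to PAC learning? ALT, 2025.
\bibitem{Hau} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 1995.
\bibitem{Jia} Y. Jiang. Answer or abstain: the sample cost of a confidence threshold. arXiv:2611.40653, 2026.
\bibitem{Kaa} M. K\"a\"ari\"ainen. Active learning in the non-realizable case. ALT, 2006.
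\bibitem{LR} G. Lecu\'e, P. Rigollet. Optimal learning with $Q$-aggregation. \emph{Ann. Statist.}, 2014.
\bibitem{LRS} T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.
\bibitem{MPZ} D. Madras, T. Pitassi, R. Zemel. Predict responsibly: improving fairness and accuracy by learning to defer. NeurIPS, 2018.
\bibitem{MN} P. Massart, \'E. N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.}, 2006.
\bibitem{MQZ} M. E. Mathiasen, J. Qian, N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
\bibitem{Men} S. Mendelson. An unrestricted learning procedure. \emph{J. ACM}, 2019.
\bibitem{Mon} O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
\bibitem{NZ} G. Neu, N. Zhivotovskiy. Fast rates for online prediction with abstention. COLT, 2020.
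\bibitem{PZ} N. Puchkin, N. Zhivotovskiy. Exponential savings in agnostic active learning through abstention. COLT, 2021.
\bibitem{Vid} M. Vidyasagar. \emph{Learning and Generalisation}. Springer, 2003.
\bibitem{ZH} N. Zhivotovskiy, S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. \emph{Theoret. Comput. Sci.}, 2018.
\end{thebibliography}
}
\end{document}
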